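# When Treatment Effects in Extreme Regimes Can Be Estimated Consistently

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional extreme treatment effect (CETE) is the change that a treatment causes in the tail index of an outcome at a given covariate value. It is known to be consistently estimable in a parametric model with known location and scale and Lipschitz conditional quantiles. We determine how much regularity is needed. On a class defined by a family of moduli of continuity, a consistent estimator exists if and only if one modulus dominates the family, or the number of units with a second independent outcome tends to infinity. In the second case no regularity is needed at all. Our estimators converge almost surely, cover every real tail index and every covariate distribution, use neither location nor scale, and tolerate hidden confounding of any bounded strength. The converse already holds in randomized trials with a constant effect, and it shows that continuity alone is insufficient.

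## 1 Introduction

A treatment that helps on average can still make severe outcomes more likely. Aloui et al. (2026) measure this risk by the difference between the extreme value indices of the two potential outcomes. They call it the extreme treatment effect (ETE), and they call its version given covariates the CETE.

Their main theorem states that a likelihood estimator of the CETE converges in probability. It assumes tail unconfoundedness, known location and scale, a correctly specified parametric model, a log-likelihood that is Lipschitz in the outcome, and conditional quantiles that are Lipschitz in the covariate, uniformly in the level. They name the need for regularity as their main limitation and suggest that avoiding it requires several outcomes per individual. We prove a necessary and sufficient condition that makes this suggestion precise.

**Motivating Example.** Consider two drugs. Under the first, every patient has a 1% chance of a reaction with heavy-tailed severity. Under the second, 1% of patients always have the reaction and the others never do, and the susceptible patients occupy tiny patches scattered over the covariate space. The CETE is positive for everyone under the first drug and zero for 99% of patients under the second. Until the sample resolves the patches, the two trials look alike. A bound on how fast the outcome law varies helps to separate them. So does a second outcome, because reactions tend to repeat only under the second drug.

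Our contributions are the following.

1. **One outcome per unit.** For any prescribed modulus of continuity, however slow, we give an almost surely consistent CETE estimator. One estimator serves all Hölder classes at once. The parametric model, the likelihood conditions and the knowledge of location and scale are all removed.
2. **A matching converse.** Every estimator that is consistent on Lipschitz laws has a critical modulus, and it fails on every smoothness class not dominated by that modulus. In particular, no estimator is consistent for all continuous conditional laws.
3. **Two outcomes for a few units.** If the number of units with a second outcome tends to infinity, arbitrarily slowly, one estimator is almost surely consistent with no regularity assumption.
4. **Weaker identification.** Both positive results hold under *tail overlap*, which is strictly weaker than tail unconfoundedness. The observed outcomes need not lie in any domain of attraction. The same construction gives a consistent ETE estimator.

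**Related Work.** Marginal indices of potential outcomes have been estimated by inverse propensity weighting, by Deuber et al. (2024) for heavy tails and by Carl et al. (2026) and Miao et al. (2026) for general tails. These papers prove asymptotic normality under unconfoundedness, strict overlap and second-order conditions. Wang et al. (2026) study conditional extreme quantile effects with a positive index that does not vary with the covariate. Uehara (2026) observes, in a different model, that a tail index can be unaffected by confounding.

Outside causal inference, Daouia et al. (2013) and Stupfler (2013) estimate a conditional index of any sign nonparametrically. Results of this kind give sufficient conditions. They assume a covariate density and an observed law in a domain of attraction, and they tie the bandwidth and threshold to the oscillation of the unknown tail. We know of no earlier necessary and sufficient condition, and of no consistency result free of regularity assumptions. For conditional means, Stone (1977) showed that no regularity is needed even with one outcome per unit.

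Several of our tools have precedents. Our index statistic is that of Pickands (1975) with a diverging ratio between levels, in the spirit of de Haan and Resnick (1980). Paired responses were used to measure the error of a learned conditional law by Barrera et al. (2022) and Johnson et al. (2024). Hiding structure at fine covariate scales underlies impossibility results for conditional independence testing (Shah and Peters, 2020); see Sutherland (2026) for pointwise testability. Arguments against pointwise guarantees go back at least to Devroye (1982) and Dembo and Peres (1994).

## 2 Background

### 2.1 Causal inference

The covariate $X\in\mathbb R^d$ has an arbitrary law $P_X$, and "a.e. $x$" refers to $P_X$. The treatment is $T\in\{0,1\}$, the potential outcomes are $Y_0,Y_1$, and the observed outcome is $Y$. Write
$$e_t(x)=P(T=t\mid X=x),\qquad S_t(y|x)=P(Y_t>y\mid X=x),$$
$$S_t^{\rm obs}(y|x)=P(Y>y\mid X=x,T=t).$$

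**Assumption 2.1 (Consistency and overlap).** $Y=Y_T$, and $e_t(x)>0$ for both $t$ and a.e. $x$.

### 2.2 Extreme value theory

For a survival function $K$ and $z>1$, let $U_K(z)=\inf\{y:K(y)\le 1/z\}$. We write $K\in\mathrm{MDA}(\xi)$ if normalized maxima from $K$ converge to a generalized extreme value (GEV) law with shape $\xi\in\mathbb R$. This holds if and only if, for some positive function $a$,
$$\lim_{z\to\infty}\frac{U_K(\lambda z)-U_K(z)}{a(z)}=\frac{\lambda^\xi-1}{\xi}\qquad\text{for all }\lambda>0,\tag{1}$$
where the right side means $\log\lambda$ if $\xi=0$ (de Haan and Ferreira, 2006, Theorem 1.1.6).

**Assumption 2.2 (Domain of attraction).** $S_t(\cdot|x)\in\mathrm{MDA}(\xi_t(x))$ for both $t$ and a.e. $x$.

No rate of convergence or uniformity in $x$ is assumed. The CETE is $\tau(x)=\xi_1(x)-\xi_0(x)$. When the marginal law of $Y_t$ lies in $\mathrm{MDA}(\underline\xi_t)$, the ETE is $\underline\tau=\underline\xi_1-\underline\xi_0$.

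## 3 Theoretical Framework

We describe the data, state the identifying assumption, and then give the main results. Proofs are in the appendices.

### 3.1 Problem setup

Let $(X^{(i)},T^{(i)},Y^{(i)},\tilde Y^{(i)})$, $i\ge1$, be i.i.d. The first three coordinates have the law of $(X,T,Y)$, and $Y^{(i)},\tilde Y^{(i)}$ are conditionally i.i.d. given $(X^{(i)},T^{(i)})$.

At sample size $n$ we observe the first $n$ triples, together with the second outcomes $\tilde Y^{(i)}$ for $i\le m_n$. Here $m_n\le n$ is a given nondecreasing sequence. The usual design has $m_n=0$. An estimator $\hat\tau_n(x)$ is a measurable function of the data and $x$.

Let $\nu$ be the standard Cauchy law and $\|\cdot\|_p$ the norm of $L^p(\nu)$. Let $A_j(x)$ be the half-open dyadic cube of side $2^{-j}$ that contains $x$.

### 3.2 Tail overlap and identifiability

**Assumption 3.1 (Tail overlap).** For each $t$ there is a conditional survival function $K_t(y|x)$, called a *reference*, such that the following holds for a.e. $x$. We have $K_t(\cdot|x)\in\mathrm{MDA}(\xi_t(x))$, and for every $\varepsilon>0$ there is $c=c(x,\varepsilon)>0$ with
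$$c\,K_t(y|x)^{1+\varepsilon}\le e_t(x)\,S_t^{\rm obs}(y|x)\le K_t(y|x)\qquad\text{for all }y.\tag{2}$$

For $K_t=S_t$ the upper bound is automatic. The lower bound then says that $P(T=t\mid Y_t>y,X=x)$ decays more slowly than every power of $S_t(y|x)$.

**Proposition 3.2.** Under Assumptions 2.1 and 2.2, each of the following implies tail overlap.

1. $S_t^{\rm obs}(\cdot|x)\in\mathrm{MDA}(\xi_t(x))$ for a.e. $x$. Here $K_t=S_t^{\rm obs}$ is a reference.
2. For a.e. $x$, maxima from $S_t^{\rm obs}(\cdot|x)$ and $S_t(\cdot|x)$ have the same GEV limit under the same normalization. Here $K_t=S_t$ is a reference.
3. The variable $\pi_t=P(T=t\mid X,Y_t)$ satisfies $\mathbb E[\pi_t^{-\kappa}\mid X]<\infty$ a.s. for all $\kappa>0$. Here $K_t=S_t$ is a reference.

Tail unconfoundedness gives condition 1 if the normalization may depend on $T$, and condition 2 if it may not. Condition 3 covers unconfoundedness. It also covers the sensitivity model of Tan (2006) with any finite parameter, which may be unknown and depend on $x$.

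For a survival function $R$ and $s>1$, define
$$\Psi(R,s)=\frac1{\log s}\,\log\frac{U_R(s^3)-U_R(s^2)}{U_R(s^2)-U_R(s)},$$
and set $\Psi=0$ if either difference vanishes. Selection as in (2) changes the three levels by factors $s^{o(1)}$, and the division by $\log s$ removes their effect.

**Proposition 3.3 (Identifiability).** Under Assumptions 2.1, 2.2 and 3.1, $\xi_t(x)=\lim_{s\to\infty}\Psi(S_t^{\rm obs}(\cdot|x),s)$ for a.e. $x$.

### 3.3 Regularity classes

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. A family $\Omega$ of moduli is *dominated* if there is a modulus $\omega^*$ such that every $\omega\in\Omega$ satisfies $\omega(u)=O(\omega^*(u))$ as $u\downarrow0$.

Every countable family is dominated, by $\sum_i2^{-i}\min(\omega_i,1)$. Hence so is the family of all Hölder moduli. The family of all moduli is not dominated, since $\sqrt{\omega^*}\ne O(\omega^*)$.

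**Definition 3.4.** Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1, 2.2 and 3.1. Let $\mathcal P(\omega)\subset\mathcal P$ consist of the laws that have references satisfying, for both $t$ and a.e. $x$,
$$\mathbb E\big[\,\|K_t(\cdot|X)-K_t(\cdot|x)\|_1\ \big|\ X\in A_j(x)\big]=O(\omega(2^{-j}))\qquad(j\to\infty).\tag{3}$$
The implied constant may depend on $x$ and on the law. Put $\mathcal P(\Omega)=\bigcup_{\omega\in\Omega}\mathcal P(\omega)$.

The distance in (3) is at most the total variation distance. It is also at most the Wasserstein-1 distance, and hence at most the supremum distance between quantile functions. Continuity of $\xi_t$ is not required. When $K_t=S_t$, condition (3) does not restrict the treatment assignment.

**Remark 3.5.** By Proposition 3.2(2), the laws covered by the theorem of Aloui et al. lie in $\mathcal P(\omega)$ with $\omega(u)=u$. Under condition 1 the same holds when their Lipschitz assumption is placed on the observed laws, which is how their proof uses it.

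### 3.4 Estimation of the CETE and ETE

**Theorem 3.6 (Main theorem).** For a nonempty family $\Omega$ of moduli, the following are equivalent.

- (a) Some estimator satisfies $\hat\tau_n(x)\to\tau(x)$ almost surely for a.e. $x$, under every law in $\mathcal P(\Omega)$.
- (b) Some estimator satisfies $\mathbb E\int\min(1,|\hat\tau_n-\tau|)\,dP_X\to0$ under every law in $\mathcal P(\Omega)$.
- (c) The family $\Omega$ is dominated, or $m_n\to\infty$.

This follows from two more precise theorems. The first uses an explicit estimator.

**Definition 3.7 (CETE estimator).** Let $j_n=\lfloor(\log_2n)/(2d+2)\rfloor$. Let $\hat S_{t,n}(\cdot|x)$ be the empirical survival function of the $Y^{(i)}$ with $i\le n$, $T^{(i)}=t$ and $X^{(i)}\in A_{j_n}(x)$. If there are none, use a point mass at zero. Given a *tolerance* $\delta_n\in(0,1)$, put
$$s_n=\exp\sqrt{\log(1/\delta_n)},\qquad \hat\tau_n(x)=\Psi(\hat S_{1,n}(\cdot|x),s_n)-\Psi(\hat S_{0,n}(\cdot|x),s_n).$$
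If $\delta_n$ is undefined or at least one, use $s_n=2$.

We use two tolerances. The first comes from a modulus:
$$\delta_n=\max\{\omega(2^{-j_n}),\,n^{-1/5}\}.\tag{4}$$
The second comes from the data. With $k=\lfloor m_n/2\rfloor$ and $f_i(y)=\hat S_{T^{(i)},k}(y|X^{(i)})$, set
$$\hat V_k=\frac1k\sum_{i=k+1}^{2k}\int\big(f_i(y)-\mathbf 1_{Y^{(i)}>y}\big)\big(f_i(y)-\mathbf 1_{\tilde Y^{(i)}>y}\big)\,\nu(dy),$$
$$\delta_n=\big(\max(\hat V_k,0)+k^{-1/3}\big)^{1/4}.\tag{5}$$

**Theorem 3.8 (Strong consistency).** We have $\hat\tau_n(x)\to\tau(x)$ almost surely for a.e. $x$ in each of these cases:

1. the law lies in $\mathcal P(\omega)$ and the tolerance is (4);
2. the law lies in $\mathcal P$, $m_n\to\infty$, and the tolerance is (5).

For the converse, fix continuous laws $G\in\mathrm{MDA}(\xi)$ and $H\in\mathrm{MDA}(\xi+\gamma)$ with $\gamma>0$. We require a common right endpoint $y^*\le\infty$, at which their survival functions satisfy $\bar G=o(\bar H)$. Such a pair of GEV laws exists for every $\xi$; if $\xi<0$, take $\gamma<|\xi|$ and align the endpoints.

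A *trial* is a law in which $X$ is uniform on $[0,1]^d$, $T$ is a fair coin independent of $(X,Y_0,Y_1)$, and $Y_0\sim G$ independently of $X$. Its data distribution is determined by the kernel $F_x=\mathrm{Law}(Y_1\mid X=x)$.

**Theorem 3.9 (Every estimator has a critical modulus).** Suppose $m_n$ is bounded. Let $\hat\tau_n$ be any estimator, and put
$$L_n=\int_{[0,1]^d}\min(1,|\hat\tau_n(x)-\gamma|)\,dx.$$
Suppose $\mathbb EL_n\to0$ in every trial for which $\tau\equiv\gamma$ and $x\mapsto F_x$ is Lipschitz in total variation. Then there is a modulus $\omega^*$ with the following property. For every modulus $\omega\ne O(\omega^*)$ there is a trial such that:

1. $\mathrm{TV}(F_x,F_{x'})\le\omega(\|x-x'\|)$ for all $x,x'$;
2. for a.e. $x$, the laws $F_x$ and $G$ coincide above some threshold below $y^*$, so that $\tau(x)=0$;
3. $\liminf_n\mathbb EL_n=0$.

In this trial the treatment leaves the far tail unchanged for almost every individual. Yet along a sequence of sample sizes, the estimator reports an effect close to $\gamma$ for nearly everyone.

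Finally we consider the ETE.

**Proposition 3.10 (ETE).**

1. Suppose the law of $Y_t$ lies in $\mathrm{MDA}(\underline\xi_t)$, $Y=Y_T$, and $\mathbb E[\pi_t^{-\kappa}]<\infty$ for both $t$ and all $\kappa>0$. Then the estimator of Definition 3.7, computed from the two whole arms with $\delta_n=n^{-1/5}$, converges almost surely to $\underline\tau$.
2. Tail unconfoundedness given $X$ does not identify the ETE. One observed law with $e_t\equiv1/2$ is compatible with tail unconfoundedness and with every real value of $\underline\tau$.

Part 1 needs no propensity model and no unconfoundedness. Part 2 shows that the identifying assumptions of Aloui et al. cannot by themselves yield a consistent ETE estimator.

## 4 Computational Method

**End-to-end pipeline.** The computation has three stages. First, sort the outcomes within each dyadic cell and treatment arm. Second, compute the tolerance (4) or (5), which bounds the order of the error in the cell estimates. Third, evaluate three quantiles per cell and arm. Their tail probabilities tend to zero more slowly than every power of the tolerance.

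**Retaining fast rates.** These levels are conservative, so convergence can be slow. The estimator can instead serve as a safeguard for a faster estimator $\tilde\tau_n$, such as a kernel or likelihood estimator. Define
$$\check\tau_n(x)=\begin{cases}\tilde\tau_n(x)&\text{if }|\tilde\tau_n(x)-\hat\tau_n(x)|\le(\log s_n)^{-1/2},\\ \hat\tau_n(x)&\text{otherwise.}\end{cases}$$

**Proposition 4.1.** Theorem 3.8 holds for $\check\tau_n$, whatever $\tilde\tau_n$ is. Suppose in addition that, for both $t$ and a.e. $x$, the references satisfy (2) with $\varepsilon=0$ and their tail quantile functions satisfy $U(2z)-U(z)\asymp z^{\xi_t(x)}$. Then $P(\check\tau_n(x)=\tilde\tau_n(x))\to1$ for a.e. $x$ at which $\tilde\tau_n(x)-\tau(x)=o_P((\log n)^{-1/4})$.

Under these extra conditions, which hold for example for unconfounded GEV outcomes, $\check\tau_n$ inherits any polynomial rate and limit law of $\tilde\tau_n$.

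## 5 Examples

**Heterogeneous heavy tails.** Suppose two quantile functions differ by a bounded amount and one has positive index. Their ratio then tends to one, so their indices agree. The Lipschitz assumption of Aloui et al. therefore forces a positive $\xi_t(x)$ to be constant in $x$. This excludes their synthetic design, in which $\xi_1(x)=\log(1.1+x^2)$. Theorem 3.8(1) covers that design, because GEV distribution functions with positive shape are locally Lipschitz in their parameters, uniformly in $y$.

**Confounding that reaches the tail.** Take no covariates, $P(Y_1>y)=1/y$ for $y\ge1$, and $P(T=1\mid Y_1=y)=\frac12+\frac14\sin\log y$. Then
$$P(T=1,Y>y)=\frac1y\Big(\frac12+\frac{\sin\log y+\cos\log y}8\Big).$$
This tail is of order $1/y$ but is not regularly varying, so the treated outcomes lie in no domain of attraction. Tail unconfoundedness fails, while tail overlap holds by Proposition 3.2(3).

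**The exponent in (2) cannot be relaxed.** Fix $\varepsilon_0>0$. Let $T$ be a fair coin, and let $Y_1$ given $T=1$ have survival function $1/y$ on $[1,\infty)$. Given $T=0$, let its survival function be either $1/y$ or $y^{-1/(1+\varepsilon_0)}$. The two models give the same data, and both satisfy (2) with $K_1=S_1$, $\varepsilon=\varepsilon_0$ and $c=1/2$. Their indices are $1$ and $1+\varepsilon_0$.

## 6 Conclusions

Among smoothness classes, the CETE is consistently estimable from one outcome per unit exactly when the class has a common modulus. Any diverging number of second outcomes removes this requirement. Neither conclusion needs a parametric model, known location and scale, or tail unconfoundedness.

**Limitations.** The characterization concerns classes defined by moduli, and other structural assumptions may also give consistency. Second outcomes must be independent of the first given $(X,T)$. This holds for independent units matched exactly on $(X,T)$, but persistent unrecorded traits can violate it for repeated measurements. Tail overlap involves counterfactuals and needs subject-matter justification. We prove no limit law for $\hat\tau_n$ itself, do not analyze the max-sampler of Aloui et al., and report no numerical experiments.

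# Appendix

## A Theoretical Results

We first prove two deterministic lemmas and then the causal propositions.

### A.1 Stability of the index statistic

**Lemma A.1.** Let $K\in\mathrm{MDA}(\xi)$ and $U=U_K$. Then $|U(z)|\le z^{|\xi|+1}$ for large $z$. For fixed $0<\alpha<\beta$,
$$U(s^\beta)-U(s^\alpha)=s^{\max(\alpha\xi,\beta\xi)+o(1)}\qquad(s\to\infty).$$

*Proof.* Let $\Delta_k=U(2^{k+1})-U(2^k)$. By (1) with $\lambda=2$ and $\lambda=4$, we have $\Delta_k>0$ eventually and $\Delta_{k+1}/\Delta_k\to2^\xi$. Hence $\Delta_k=2^{k(\xi+o(1))}$, and summing gives the first claim.

By monotonicity, $U(s^\beta)-U(s^\alpha)$ lies between two sums of the $\Delta_k$, each running from $\alpha\log_2s+O(1)$ to $\beta\log_2s+O(1)$. Each sum is within a factor $O(\log s)$ of its largest term. ∎

**Lemma A.2.** Let $K\in\mathrm{MDA}(\xi)$, $\delta_n\to0$ and $s_n=\exp\sqrt{\log(1/\delta_n)}$. Let $R_n$ be survival functions. Suppose that for every $\varepsilon\in(0,1]$ there are $c,C>0$ such that, for large $n$,
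$$\|(R_n-CK)_+\|_1\le C\delta_n,\qquad\|(cK^{1+\varepsilon}-R_n)_+\|_1\le C\delta_n.\tag{6}$$
Then $\Psi(R_n,s_n)\to\xi$. If (6) holds with $\varepsilon=0$ and $U_K(2z)-U_K(z)\asymp z^\xi$, the error is $O(1/\log s_n)$.

*Proof.* Drop the index $n$ and write $U=U_K$. Note that $s\to\infty$ and $\delta s^b\to0$ for every fixed $b$. Fix $\varepsilon$ and $i\in\{1,2,3\}$, and put
$$p=s^{-i},\quad q_i=U_R(s^i),\quad y_+=U(2C/p),\quad y_-=U\big((c/(2p))^{1/(1+\varepsilon)}\big).$$
By Lemma A.1, $|y_\pm|$ is at most a fixed power of $s$. So for some fixed $b$, the density of $\nu$ is at least $s^{-b}$ within distance one of $y_\pm$. We claim that, for large $n$,
$$y_--\sqrt\delta\le q_i\le y_++\sqrt\delta.\tag{7}$$

If the upper bound fails, then $R>p$ and $CK\le p/2$ on $[y_+,y_++\sqrt\delta]$. If the lower bound fails, then $R\le p$ and $cK^{1+\varepsilon}>2p$ on $[y_--\sqrt\delta,y_-)$. In either case (6) gives $C\delta\ge\frac12s^{-i-b}\sqrt\delta$, which is false for large $n$. This proves (7).

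Given $\eta\in(0,1/4)$, take $\varepsilon<\eta/3$. Then (7) implies, eventually,
$$U(s^{i-\eta})-\sqrt\delta\le q_i\le U(s^{i+\eta})+\sqrt\delta.$$
Hence, for $i=1,2$,
$$U(s^{i+1-\eta})-U(s^{i+\eta})-2\sqrt\delta\ \le\ q_{i+1}-q_i\ \le\ U(s^{i+1+\eta})-U(s^{i-\eta})+2\sqrt\delta.$$
By Lemma A.1 the terms $2\sqrt\delta$ are negligible, and every limit point of $\log(q_{i+1}-q_i)/\log s$ is within $\eta|\xi|$ of $i\xi+\max(\xi,0)$. Let $\eta\downarrow0$ and subtract the limit for $i=1$ from the limit for $i=2$. This gives $\Psi(R,s)\to\xi$.

If $\varepsilon=0$, then (7) gives $U(s^i/M)-\sqrt\delta\le q_i\le U(Ms^i)+\sqrt\delta$ for a constant $M$. Summing $\Delta_k\asymp2^{k\xi}$ shows that $q_{i+1}-q_i\asymp s^{i\xi+\max(\xi,0)}$ if $\xi\neq0$, and $q_{i+1}-q_i\asymp\log s$ if $\xi=0$. In both cases the ratio of the two differences is $\asymp s^\xi$. ∎

### A.2 Causal inference proofs

We use the DKW inequality (Massart, 1990): the empirical survival function of $N$ i.i.d. observations has uniform error greater than $\eta$ with probability at most $2\exp(-2N\eta^2)$.

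*Proof of Proposition 3.2.* In case 1, take $c=e_t(x)$. In the other cases the upper bound in (2) holds because $e_t(x)S_t^{\rm obs}(y|x)=P(T=t,Y_t>y\mid X=x)$.

For case 2 we use tail equivalence (Resnick, 1987, Proposition 1.19). Two laws with the same GEV limit under the same normalization have the same right endpoint, and the ratio of their survival functions tends to one there. By monotonicity, $S_t^{\rm obs}/S_t$ is then bounded below by a positive constant to the left of that endpoint.

In case 3, Hölder's inequality gives
$$S_t(y|x)^{1+\varepsilon}\le\mathbb E[\pi_t\mathbf 1_{Y_t>y}\mid X=x]\ \mathbb E[\pi_t^{-1/\varepsilon}\mid X=x]^{\varepsilon}.$$
The first factor equals $e_t(x)S_t^{\rm obs}(y|x)$. ∎

*Proof of Proposition 3.3.* Given $s_n\to\infty$, put $\delta_n=\exp(-\log^2s_n)$. By (2), Lemma A.2 applies with $R_n=S_t^{\rm obs}(\cdot|x)$, $K=K_t(\cdot|x)$ and $C=1/e_t(x)$. ∎

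*Proof of Proposition 3.10.* For part 1, let $K(y)=P(Y_t>y)$. The unconditional Hölder inequality gives $cK(y)^{1+\varepsilon}\le P(T=t,Y>y)\le K(y)$. By the law of large numbers, DKW and Borel–Cantelli, the empirical survival function of arm $t$ is almost surely eventually within $n^{-1/5}$ of $P(Y>\cdot\mid T=t)$. Lemma A.2 applies.

For part 2, take independent $X$, $T$ and $Z$, where $X$ is uniform on $(0,1)$, $T$ is a fair coin and $P(Z>z)=1/z$ for $z\ge1$. For $\gamma_0,\gamma_1>1$ put
$$Y_t=Z+\mathbf 1_{T\ne t}\,X^{-\gamma_t}.$$
Then $Y=Z$, whatever $\gamma_0$ and $\gamma_1$ are. Given $(X,T)$, the variable $Y_t$ is a shift of $Z$. So the maximum of $n$ copies, divided by $n$, has the standard Fréchet limit for both values of $T$, and tail unconfoundedness holds. Marginally $P(Y_t>y)\sim\frac12y^{-1/\gamma_t}$, so $\underline\tau=\gamma_1-\gamma_0$, which is arbitrary. ∎

## B Theoretical Analysis of the CETE Estimator

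We prove Theorem 3.8 and Proposition 4.1. Write $\langle f\rangle_j=\mathbb E[f(X)\mid X\in A_j(x)]$. By martingale convergence, for each bounded Borel function $f$,
$$\langle f\rangle_j\to f(x)\quad\text{for a.e. }x.\tag{8}$$
The survival function within a cell and arm is
$$S_{t,j}(y|x)=P(Y>y\mid X\in A_j(x),T=t)=\frac{\langle e_t\,S_t^{\rm obs}(y|\cdot)\rangle_j}{\langle e_t\rangle_j}.$$

### Step 1: Sampling error within a cell

**Lemma B.1.** For a.e. $x$, almost surely, $\sup_y|\hat S_{t,n}(y|x)-S_{t,j_n}(y|x)|\le n^{-1/5}$ for all large $n$.

*Proof.* Within a fixed dyadic unit cube, the level-$j$ cells of mass less than $2^{-(d+1)j}$ have total mass at most $2^{-j}$. By Borel–Cantelli, $P_X(A_j(x))\ge2^{-(d+1)j}$ eventually, for a.e. $x$. With (8), this gives
$$P(X\in A_{j_n}(x),T=t)\ge e_t(x)\,n^{-1/2}/2\quad\text{for large }n.$$
By Chernoff's bound, this cell and arm contain at least $e_t(x)\sqrt n/4$ units, except with probability at most $\exp(-e_t(x)\sqrt n/16)$. Given which units these are, their outcomes are i.i.d. with survival function $S_{t,j_n}(\cdot|x)$. On that event, DKW bounds the probability of an error above $n^{-1/5}$ by $2\exp(-e_t(x)n^{1/10}/2)$. Both bounds are summable in $n$. ∎

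### Step 2: Consistency with a modulus

*Proof of Theorem 3.8(1).* Fix $t$. For rational $\varepsilon\in[0,1]$ and rational $c>0$, let $B_{\varepsilon,c}$ be the set of covariate values at which the lower bound in (2) holds for all $y$. By right continuity it suffices to check rational $y$, so this set is Borel.

Fix $x$ at which Assumption 3.1, condition (3) and Lemma B.1 hold, and at which (8) holds for $e_t$ and for the indicators of all these sets. Almost every $x$ qualifies. Write
$$K=K_t(\cdot|x),\qquad D_j(y)=\langle|K_t(y|\cdot)-K(y)|\rangle_j.$$
By (3), $\|D_j\|_1=O(\omega(2^{-j}))$.

For large $j$ we have $\langle e_t\rangle_j\ge e_t(x)/2$. The upper bound in (2) then gives
$$S_{t,j}(\cdot|x)\le\frac2{e_t(x)}\,(K+D_j).$$

Given a rational $\varepsilon\in(0,1]$, choose $c$ with $x\in B=B_{\varepsilon,c}$. Then $\langle\mathbf 1_B\rangle_j\ge1/2$ for large $j$. Since $\langle e_t\rangle_j\le1$ and $v\mapsto v^{1+\varepsilon}$ is 2-Lipschitz on $[0,1]$,
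$$S_{t,j}(y|x)\ge c\,\langle\mathbf 1_B\,K_t(y|\cdot)^{1+\varepsilon}\rangle_j\ge\frac c2K(y)^{1+\varepsilon}-2cD_j(y).$$

By these two bounds and Lemma B.1, almost surely $R_n=\hat S_{t,n}(\cdot|x)$ satisfies (6) with tolerance (4). This holds for all rational $\varepsilon\in(0,1]$, and hence for all $\varepsilon\in(0,1]$. Apply Lemma A.2 to both arms. ∎

### Step 3: Every law has its own rate of approximation

Let $\mathcal F_j=\sigma(A_j(X),T)$. Consider the $L^2(\nu)$-valued variables
$$M=S_T^{\rm obs}(\cdot|X),\qquad M_j=\mathbb E[M\mid\mathcal F_j]=S_{T,j}(\cdot|X).$$
Put $b_j=\mathbb E\|M-M_j\|_2^2$. By martingale convergence, $b_j\downarrow0$.

**Lemma B.2.** For both $t$ and a.e. $x$, $\|S_t^{\rm obs}(\cdot|x)-S_{t,j}(\cdot|x)\|_2\le4b_j^{1/4}$ for all large $j$.

*Proof.* Let $i_l=\min\{j:b_j\le16^{-l}\}$ and $W_l=\|M-M_{i_l}\|_2$, so that $\mathbb EW_l\le4^{-l}$. For $j\ge i_l$,
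$$M-M_j=(M-M_{i_l})-\mathbb E[M-M_{i_l}\mid\mathcal F_j],$$
and therefore $\|M-M_j\|_2\le W_l+\sup_i\mathbb E[W_l\mid\mathcal F_i]$. By the inequalities of Markov and Doob, each of the two terms exceeds $2^{-l}$ with probability at most $2^{-l}$. So almost surely
$$\sup_{j\ge i_l}\|M-M_j\|_2\le2^{1-l}\quad\text{for all large }l.$$

If $16^{-l-1}<b_j\le16^{-l}$, then $j\ge i_l$ and $2^{1-l}\le4b_j^{1/4}$. If $b_j=0$, then $M=M_j$ almost surely. This proves the claim for almost every value of $(X,T)$. Overlap gives it for both $t$ and a.e. $x$. ∎

### Step 4: Second outcomes bound that rate

*Proof of Theorem 3.8(2).* Given the first $k$ units, the summands of $\hat V_k$ are i.i.d. and lie in $[-1,1]$. The two outcomes of a unit are conditionally independent, so the summands have mean
$$V_k=\int\|\hat S_{t,k}(\cdot|x)-S_t^{\rm obs}(\cdot|x)\|_2^2\;P_{X,T}(dx,dt).$$
Hoeffding's inequality gives $P(|\hat V_k-V_k|>k^{-1/3})\le2\exp(-k^{1/3}/2)$. Hence, almost surely, $|\hat V_k-V_k|\le k^{-1/3}$ for all large $k$.

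The function $(x,t)\mapsto\hat S_{t,k}(\cdot|x)$ is constant on the atoms of $\mathcal F_{j_k}$. Conditional expectation minimizes squared error among such functions, so $V_k\ge b_{j_k}$. Also
$$V_k\le2b_{j_k}+2\int\|\hat S_{t,k}(\cdot|x)-S_{t,j_k}(\cdot|x)\|_2^2\;P_{X,T}(dx,dt),$$
which tends to zero almost surely by Lemma B.1, Fubini's theorem and dominated convergence.

Now take $k=\lfloor m_n/2\rfloor$, which tends to infinity and is at most $n$. Then $b_{j_k}\ge b_{j_n}$ and $k^{-1/12}\ge n^{-1/5}$. Almost surely, therefore, $\delta_n\to0$ and eventually
$$\delta_n\ge\max\{b_{j_n}^{1/4},\,n^{-1/5}\}.$$
By Lemmas B.1 and B.2, for a.e. $x$, almost surely,
$$\|\hat S_{t,n}(\cdot|x)-S_t^{\rm obs}(\cdot|x)\|_1\le5\delta_n\quad\text{for large }n.$$
Together with (2), this gives (6). Lemma A.2 is deterministic, so it applies along each sample path although $\delta_n$ is random. ∎

*Proof of Proposition 4.1.* The first claim follows from $|\check\tau_n-\hat\tau_n|\le(\log s_n)^{-1/2}\to0$.

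Under the extra conditions, Steps 2 and 4 give (6) with $\varepsilon=0$. By Lemma A.2, $\hat\tau_n(x)-\tau(x)=O(1/\log s_n)$ almost surely. Since $\delta_n\ge n^{-1/5}$, we also have $(\log s_n)^{-1/2}\ge(\log n)^{-1/4}$ for large $n$. Both estimators are thus within $o_P((\log s_n)^{-1/2})$ of $\tau(x)$, which proves the second claim. ∎

## C Proof of the Converse

We prove Theorem 3.9 and then Theorem 3.6. Let $m=\sup_nm_n$, and write $\mathbb E_F$ for expectation in the trial with kernel $F$. At most $2n$ outcomes are observed and $0\le L_n\le1$, so coupling gives
$$|\mathbb E_FL_n-\mathbb E_{F'}L_n|\le2n\int\mathrm{TV}(F_x,F'_x)\,dx.\tag{9}$$

Let $G^-$ be $G$ conditioned to lie below its median, so that $G\ge\frac12G^-$ as measures. For $l\ge2$, let $H_l$ be $H$ conditioned to lie below its $(1-1/l)$-quantile, so that $\mathrm{TV}(H_l,H)=1/l$. The right endpoints of $G^-$ and $H_l$ are strictly less than $y^*$.

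Let $\varphi_k$ be the 1-periodic function that on $[0,1]$ is the symmetric tent with base $[0,2^{-k}]$ and height $2^{k+1}$, and is zero elsewhere. Its mean is one.

A *history* $h$ is a finite, possibly empty, list of integer triples $(r_i,n_i,N_i)$, $i=1,2,\dots$, with $r_i\ge4^{i+2}$, $n_i\ge2$ and $N_i\ge1$. It defines
$$F^h_x=G+\sum_iw_i(x)\,(H_{n_i}-G^-),\qquad w_i(x)=\frac{\varphi_i(N_ix_1)}{r_i},\tag{10}$$
where $x_1$ is the first coordinate of $x$. Since $w_i\le2^{-i-3}$, the weights sum to at most $1/8$. So $F^h$ is a probability kernel. It is Lipschitz in total variation and agrees with $G$ near $y^*$. There are only countably many histories.

### Step 1: Misleading the estimator at one sample size

**Lemma C.1.** Let $h$ have length $k-1$, and let $r\ge4^{k+2}$ be an integer. There are $n=n(h,r)\ge r$ and $N=N(h,r)$ such that the history $h'$ obtained by appending $(r,n,N)$ to $h$ satisfies
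$$\mathbb E_{F^{h'}}L_n\le(2m+4)/r.$$

*Proof.* The kernel $F^h+(H-G^-)/r$ is a probability kernel, since $1/8+1/r<1/2$, and it is Lipschitz. Near $y^*$ its survival function is $\bar G+\bar H/r\sim\bar H/r$, so its trial has $\tau\equiv\gamma$. By hypothesis, there is $n\ge r$ with $\mathbb EL_n\le1/r$ in that trial. Put
$$F'=F^h+\frac1r(H_n-G^-),\qquad F^{(N)}_x=F^h_x+\frac{\varphi_k(Nx_1)}r(H_n-G^-).$$
Replacing $H$ by $H_n$ changes the kernel by $1/(nr)$ in total variation. By (9), $\mathbb E_{F'}L_n\le3/r$.

Let $\mathbb E^\circ_F$ denote expectation when the first outcomes of treated units are drawn from $F$ and their second outcomes from $F^h$. For $F=F'$ and for $F=F^{(N)}$ we have $\int\mathrm{TV}(F_x,F^h_x)\,dx\le1/r$. Coupling the second outcomes gives, in both cases,
$$|\mathbb E_FL_n-\mathbb E^\circ_FL_n|\le m/r.$$

Under $\mathbb E^\circ_{F^{(N)}}$, the units are independent given the covariates, and the law of unit $i$ is affine in $\varphi_k(Nx^{(i)}_1)$. Therefore
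$$\mathbb E^\circ_{F^{(N)}}L_n=\sum_{I\subset\{1,\dots,n\}}\int g_I(x^{(1)},\dots,x^{(n)})\prod_{i\in I}\varphi_k(Nx_1^{(i)})\;dx^{(1)}\cdots dx^{(n)},$$
where the $g_I$ are bounded Borel functions that do not depend on $N$. Replacing $\varphi_k$ by $1$ in this formula gives $\mathbb E^\circ_{F'}L_n$.

The products are bounded uniformly in $N$, and their integrals over any box converge to its volume as $N\to\infty$. Step functions on boxes are dense in $L^1$, so $\mathbb E^\circ_{F^{(N)}}L_n\to\mathbb E^\circ_{F'}L_n$. Choose $N$ for which the difference is at most $1/r$. The bounds add up to $(3+2m+1)/r$. ∎

### Step 2: The critical modulus

For $h$ and $r$ as in Lemma C.1, let $u(h,r)=2^{-k-1}/N(h,r)$. The new weight satisfies
$$|w_k(x)-w_k(x')|\le\frac{2^{k+1}}r\min\Big(1,\frac{\|x-x'\|}{u(h,r)}\Big).\tag{11}$$

Enumerate the histories as $h_1,h_2,\dots$. Choose a strictly decreasing sequence $u_r\downarrow0$ such that $u_r\le u(h_i,r)$ for all $i\le r$ for which the right side is defined. Then, for each history $h$,
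$$u_r\le u(h,r)\quad\text{for all large }r.\tag{12}$$
Define
$$\omega^*(u)=\sum_{r\ge1}\big(r^{-1/2}-(r+1)^{-1/2}\big)\min(1,u/u_{r+1}).$$
This is a modulus, and $\omega^*(u_{r+1})\ge r^{-1/2}$.

Let $\omega\ne O(\omega^*)$. We claim that
$$\mathcal R=\{r:\omega(u_r)>r^{-1/2}\}$$
is infinite. Otherwise, for all large $r$ and all $u\in[u_{r+1},u_r]$, we would have $\omega(u)\le r^{-1/2}\le\omega^*(u)$, a contradiction.

### Step 3: Misleading the estimator infinitely often

*Proof of Theorem 3.9.* Start from the empty history $h^0$. Given $h^{k-1}$, use (12) to choose $r_k\in\mathcal R$ so large that
$$r_k\ge16^{k+1},\qquad r_k\ge4^kn_i\ \text{ for all }i<k,\qquad u_{r_k}\le u(h^{k-1},r_k).$$
Let $h^k$ be the extension given by Lemma C.1, with last triple $(r_k,n_k,N_k)$. Let $F$ be the kernel (10) with the resulting infinite sum. We verify the three properties.

*Regularity.* Concavity and monotonicity give $\min(1,v/u)\le\omega(v)/\omega(u)$. By (11) and $r_k\in\mathcal R$,
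$$|w_k(x)-w_k(x')|\le\frac{2^{k+1}}{r_k}\,\frac{\omega(\|x-x'\|)}{\omega(u_{r_k})}\le\frac{2^{k+1}}{\sqrt{r_k}}\,\omega(\|x-x'\|)\le2^{-k-1}\omega(\|x-x'\|).$$
Summing over $k$ gives property 1.

*No effect.* The set $\{w_k>0\}$ has Lebesgue measure $2^{-k}$. By Borel–Cantelli, a.e. $x$ lies in only finitely many of these sets. For such $x$, the law $F_x$ agrees with $G$ near $y^*$. This is property 2.

*Failure of the estimator.* Since $\int w_i\,dx=1/r_i$, Lemma C.1 and (9) give
$$\mathbb E_FL_{n_k}\le\frac{2m+4}{r_k}+2n_k\sum_{i>k}\frac1{r_i}\le\frac{2m+4}{r_k}+2\sum_{i>k}4^{-i}\to0.$$
As $n_k\ge r_k\to\infty$, this is property 3. ∎

### Step 4: The characterization

*Proof of Theorem 3.6.* Suppose (c) holds. If $\omega^*$ dominates $\Omega$, then $\mathcal P(\Omega)\subset\mathcal P(\omega^*)$, and Theorem 3.8(1) gives (a). If $m_n\to\infty$, Theorem 3.8(2) gives (a). Dominated convergence shows that (a) implies (b).

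Suppose (b) holds and (c) fails, so that $m_n$ is bounded and $\Omega$ is not dominated. Every modulus satisfies $\omega(u)\ge u\,\omega(1)$ on $[0,1]$. Hence $\mathcal P(\Omega)$ contains all Lipschitz trials with $\tau\equiv\gamma$, with references $K_t=S_t$. Theorem 3.9 therefore applies to the estimator in (b) and yields a modulus $\omega^*$.

Some $\omega\in\Omega$ is not $O(\omega^*)$. The corresponding trial lies in $\mathcal P(\omega)$, by properties 1 and 2 and the bound $\omega(\sqrt d\,u)\le\sqrt d\,\omega(u)$. In that trial $\tau=0$ a.e., so
$$\limsup_n\mathbb E\int\min(1,|\hat\tau_n-\tau|)\,dP_X\ge\min(1,\gamma)-\liminf_n\mathbb EL_n=\min(1,\gamma)>0.$$
This contradicts (b). ∎
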